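\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Cf}{Cf}
\DeclareMathOperator{\cut}{cut}
\allowdisplaybreaks

\title{On the Limits of Isotonic Recursive Partitioning:\\
Either the Algorithm Is Correct or the Problem Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the generalized isotonic recursive partitioning (GIRP) algorithm can be extended beyond convex losses, and what can be computed past that point.
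For differentiable losses satisfying mild regularity conditions there is a dichotomy.
Either GIRP, as corrected by Won and Jung, finds a global minimizer for every partial order and every data set, or computing the isotonic regression to high precision is NP-hard, already with four covariates and unweighted observations.
For symmetric location losses the dividing line is exactly convexity.
In particular, the Tukey, Hampel, Cauchy and Welsch losses are NP-hard, although their discretized versions are solved by one minimum cut.
The paper then classifies the location losses with piecewise rational derivative, kinks allowed.
Finally, it shows that the hardness does not survive noise.
If such a loss has a Lipschitz derivative and the responses are independent with bounded densities, a recursive refinement algorithm finds an $\varepsilon$-optimal fit, with high probability, in time polynomial in the sample size and $\log(1/\varepsilon)$.
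Earlier guarantees for these losses were polynomial in $1/\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Isotonic regression estimates a response from covariates under a single modeling assumption, namely that the fit respects a given order.
Let $X$ be a set of $n$ covariate values with a partial order $\preceq$, and let $g(x)$ be the response at $x$.
A function $f$ on $X$ is \emph{isotonic} if $f(x)\le f(y)$ whenever $x\preceq y$.
Given a coordinate loss $\ell$, the problem is to compute
\begin{equation}\label{eqn:iso}
\J^\star=\min_{f\text{ isotonic}}\J_X(f),
\qquad\text{where}\quad
\J_S(f)=\sum\nolimits_{x\in S}\ell(g(x),f(x)).
\end{equation}

Recursive partitioning attacks \eqref{eqn:iso} by fitting a constant, splitting $X$ along a minimum cut, and repeating on both parts without undoing any split.
Its scope has grown one class of losses at a time.
It was developed for the squared error by \citet{spouge} and \citet{luss12}, following \citet{maxwell}.
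Under the name \emph{generalized isotonic recursive partitioning} (GIRP), it was extended to differentiable convex losses by \citet{luss14} and to nondifferentiable ones by \citet{painsky}.
\citet{won} found that these extensions can fail when the constant fit is not unique, and repaired them by choosing the fit closest to that of the parent.

None of this work says where the extensions must stop.
The matter is of interest because the losses that best resist outliers, such as Tukey's biweight and the Cauchy loss, are not convex.
For them a new kind of failure appears.

\begin{example}[Failure with a unique constant fit]\label{ex:cauchy}
Let $X=\{1,2,3\}$ with the single relation $1\preceq2$, let $g=(2,-2,0)$, and let $\ell(a,b)=\log\{1+(b-a)^2\}$.
The constant $b$ has loss $\log(b^6-5b^4+19b^2+25)$, which is uniquely minimized at $b=0$.
The derivatives of the three coordinate losses there are $-4/5$, $4/5$ and $0$.
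No upper set has a negative sum, so GIRP stops with loss $\log25$.
Yet the isotonic function $(\sqrt3,\sqrt3,0)$ has loss $\log16$.
\end{example}

This leads to two questions.
1) For exactly which losses is GIRP correct?
2) When it is not, can another efficient algorithm take its place?

There is reason for optimism about the second question.
Whatever the loss, the objective in \eqref{eqn:iso} is submodular, and its minimum over a finite grid of values is found by one minimum cut \citep{ishikawa,ahuja}.
\citet{bach} uses discretization to solve nonconvex isotonic regression within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, and \citet{lim} gives a pruning algorithm for chains whose worst-case cost is linear in $1/\varepsilon$.
For convex losses, however, the dependence is on $\log(1/\varepsilon)$ \citep{hochbaum}.
We know of no earlier algorithm that closes this exponential gap for the Tukey or Cauchy loss on general orders, and of no earlier proof that it is unavoidable.

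We show that the two questions have the same answer.
For a differentiable loss that is regular in the sense of Definition~\ref{def:regular}, GIRP is correct if and only if every finite sum of coordinate losses is unimodal, and \emph{for every other such loss, problem \eqref{eqn:iso} is NP-hard} (Theorem~\ref{thm:dichotomy}).
Unless $\mathrm{P}=\mathrm{NP}$, therefore, GIRP already handles every regular loss that any polynomial-time algorithm can handle.
Kinks move the boundary, and we locate it for location losses with piecewise rational derivative (Theorem~\ref{thm:kinks}).
We also show that the dependence on $\log(1/\varepsilon)$ is recovered for the Tukey, Hampel and Cauchy losses when the responses are noisy (Theorem~\ref{thm:smoothed}).

The hardness theorem and the analysis under noise are the main contributions, while the tractable cases adapt known ideas.
Conditions on pooled losses that suffice for isotonic algorithms appear in \citet{robertson}, \citet{mosching} and \citet{jordan}, and \citet{yu} give an exact correctness condition for a generalized pool-adjacent-violators algorithm.
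Families of functions whose sums cross zero only once are studied by \citet{quah}.
Our reduction works on geometrically decreasing scales, in the spirit of the parametric cut problems with exponentially many breakpoints of \citet{carstensen}.
The difficulty is to produce such behavior from order constraints and one fixed loss.

Section~\ref{sec:prelim} collects definitions and tools.
Sections~\ref{sec:girp} and~\ref{sec:hard} prove the two halves of the dichotomy.
Section~\ref{sec:kinks} treats nondifferentiable losses, Section~\ref{sec:noise} treats noisy responses, and Section~\ref{sec:examples} applies the results to specific losses.

\section{Preliminaries}\label{sec:prelim}

Responses and fits lie in an open interval $\Omega$.
Throughout, $\ell:\Omega^2\to[0,\infty)$ is continuous and vanishes exactly on the diagonal, and $\ell(a,\cdot)$ is nonincreasing to the left of $a$ and nondecreasing to its right.
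Clipping a fit to $[\min g,\max g]$ then preserves isotonicity and does not increase the loss, so \eqref{eqn:iso} has a solution with values in that interval.

We write $\psi(a,b)=\partial\ell(a,b)/\partial b$ for the \emph{score}, and $\Psi_A(b)=\sum_{a\in A}\psi(a,b)$ for a finite multiset $A$.
For $S\subset X$, the symbol $\Psi_S$ refers to the responses in $S$, and $\Cf(S)$ is the set of constants minimizing $\J_S$.
A set $U$ is an \emph{upper set} if $x\in U$ and $x\preceq y$ imply $y\in U$; its complement is a \emph{lower set}.
We abbreviate $\{x:f(x)>t\}$ to $[f>t]$.
A number is \emph{efficiently computable} if it can be approximated within $2^{-k}$ in time polynomial in $k$.
The same term is used for a function on a compact set, with time polynomial also in the length of its rational arguments.

\begin{definition}[Tractable and NP-hard losses]
The \emph{high-precision problem} for $\ell$ is, given $X$, rational responses and an integer $k$ in unary, to find a rational isotonic $f$ with $\J_X(f)\le\J^\star+2^{-k}$.
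The loss is \emph{tractable} if this takes polynomial time for responses in any fixed compact subinterval of $\Omega$.
It is \emph{NP-hard} if the problem is NP-hard for responses in some fixed compact subinterval.
\end{definition}

\begin{definition}[Regular loss]\label{def:regular}
The loss is \emph{regular} if $\psi$ is continuous on $\Omega^2$, efficiently computable on compact sets, nonzero at the off-diagonal points of some neighborhood of the diagonal, and satisfies one of the following.
\begin{itemize}
\item[(R1)] $\psi$ is twice continuously differentiable.
\item[(R2)] There is a nonzero polynomial $Z(a,b)$ such that, on each connected component of $\Omega^2\cap\{Z\ne0\}$, $\psi$ is a rational function with rational coefficients and no poles.
\end{itemize}
\end{definition}

With rational tuning constants, the squared, Huber, Tukey, Hampel, Cauchy and Welsch losses are regular, as are the Poisson and gamma deviances on $(0,\infty)$.

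\begin{definition}[Pool-unimodal loss]
A regular loss is \emph{pool-unimodal} if there are no multiset $A$ and points $s<t$ with $\Psi_A(s)>0>\Psi_A(t)$.
\end{definition}

For differentiable losses, the algorithm of \citet{won} reads as follows. It starts from $S=X$.
\begin{quote}
\textbf{(GIRP)} Choose $b\in\Cf(S)$ closest to the fit of the parent of $S$, or arbitrarily if $S=X$.
Find an upper set $U$ of $S$ minimizing $\Psi_U(b)$.
If $\Psi_U(b)=0$, fit $b$ on $S$ and stop.
Otherwise recurse on $S\setminus U$ and $U$.
\end{quote}
Since $\Psi_\emptyset(b)=\Psi_S(b)=0$, every split is nontrivial and the recursion ends.
An upper set of minimum total weight is found by a minimum cut in strongly polynomial time \citep{picard}.
This also gives the following known fact.

\begin{proposition}[\citealp{ishikawa,ahuja}]\label{prop:grid}
For a finite set $T$, an isotonic $f:X\to T$ of least loss is found by one minimum cut on $O(n|T|)$ nodes. The same holds with one value $f(x)$ prescribed.
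\end{proposition}
\begin{proof}
Let $T=\{t_0<\dots<t_q\}$.
Order $X\times\{1,\dots,q\}$ by $(x,i)\preceq(y,j)$ if $x\preceq y$ and $i\ge j$.
Isotonic functions correspond to the upper sets $\{(x,i):f(x)\ge t_i\}$.
Give $(x,i)$ the weight $\ell(g(x),t_i)-\ell(g(x),t_{i-1})$.
A prescribed value is enforced by large weights.
\end{proof}

The next lemma lets us attach several responses to one covariate value.

\begin{lemma}\label{lem:ties}
Let each element $y$ of a finite partially ordered set $Y$ carry a nonempty multiset of responses.
Form $X$ by replacing $y$ with a chain that carries these responses in nonincreasing order, different chains being ordered as in $Y$.
Then any isotonic fit on $X$ can be converted in polynomial time to an isotonic fit of no greater loss that is constant on each chain.
If $Y\subset\Z^4$ has the coordinatewise order, then $X$ is realized by distinct points of $\R^4$ with that order.
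\end{lemma}
\begin{proof}
Let a chain have responses $a_1\ge\dots\ge a_r$ and fits $b_1\le\dots\le b_r$.
The interval $[b_1,b_r]$ and the $r$ closed intervals with endpoints $a_i,b_i$ intersect pairwise.
Hence they all contain the largest of their left endpoints.
Moving every $b_i$ to this point preserves isotonicity and increases no coordinate loss.

For the last claim, put the $i$th element of the chain of $y$ at
$y+\epsilon\{y_1+\dots+y_4+i/(n+1)\}(1,1,1,1)$,
with $\epsilon>0$ so small that no coordinate moves by $1/2$ or more.
\end{proof}

\section{Recursive partitioning beyond convexity}\label{sec:girp}

This section shows that pool-unimodality can replace convexity in the analysis of GIRP.
We first strengthen the defining property.

\begin{lemma}\label{lem:cross}
Let $\ell$ be pool-unimodal, let $\Psi$ be a finite combination of scores $\psi(a,\cdot)$ with nonnegative real weights, and let $s<t$.
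Then $\Psi(s)\ge0$ implies $\Psi(t)\ge0$, and $\Psi(t)\le0$ implies $\Psi(s)\le0$.
\end{lemma}
\begin{proof}
Suppose $\Psi(s)\ge0>\Psi(t)$.
Adding a small multiple of $\psi(a,\cdot)$, with $a$ slightly below $s$, makes both inequalities strict.
Perturbing the weights to rationals and clearing denominators contradicts pool-unimodality.
The second claim is symmetric.
\end{proof}

In particular, $\psi(a,b)$ then has the strict sign of $b-a$ for all $a\ne b$.

\begin{theorem}\label{thm:girp}
If $\ell$ is pool-unimodal, then GIRP solves \eqref{eqn:iso} for every $X$ and $g$, all its intermediate fits are isotonic, and $\ell$ is tractable.
\end{theorem}
\begin{proof}
Call $[l,h]$ a \emph{bracket} for $S$ if $\Psi_W(h)\ge0$ for every upper set $W$ of $S$, and $\Psi_W(l)\le0$ for every lower set $W$ of $S$.
The interval $[\min g,\max g]$ is a bracket for $X$ and contains $\Cf(X)$.
If $f$ is isotonic on $S$ and $\bar f$ is $f$ clipped to a bracket, then Lemma~\ref{lem:cross} gives
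\begin{equation}\label{eqn:clip}
\J_S(f)-\J_S(\bar f)=\int_{t>h}\Psi_{[f>t]}(t)\,dt-\int_{t<l}\Psi_{[f<t]}(t)\,dt\ \ge\ 0 .
\end{equation}

Let $b\in[l,h]$, let $U$ minimize $\Psi_U(b)$ over the upper sets of $S$, and put $L=S\setminus U$.
If $W$ is an upper set of $L$, then $W\cup U$ is an upper set of $S$, so $\Psi_W(b)\ge0$.
Lower sets of $L$ are lower sets of $S$.
Hence $[l,b]$ is a bracket for $L$, and dually $[b,h]$ is a bracket for $U$.

By Lemma~\ref{lem:cross}, $\Cf(S)$ is the zero set of $\Psi_S$ and is an interval.
It meets the bracket because $\Psi_S(l)\le0\le\Psi_S(h)$.
The fit of the parent is an endpoint of the bracket, so the point of $\Cf(S)$ closest to it lies in the bracket.
By induction, every node has a bracket containing its fit and the fits of all its descendants.
If $x\preceq y$ are separated by a split at $b$, then $x\in L$ and $y\in U$, so their fits stay on the correct sides of $b$.
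Thus all intermediate fits are isotonic.

At a leaf, $\Psi_W(b)\ge0$ for all upper sets $W$ and $\Psi_S(b)=0$, so $[b,b]$ is a bracket.
Summing \eqref{eqn:clip} over the leaves shows that no isotonic function has smaller loss than the output.

For tractability we split at midpoints, as in \citet{hochbaum}.
Start from a fixed compact interval $K\subset\Omega$ with rational endpoints that contains the responses, and compute scores within $\eta/n$.
The bracket inequalities then hold up to an error $\eta$.
These errors do not accumulate, since each inequality is inherited from the split that created the endpoint.
Fix $a\in\Omega$ to the left of $K$, so that $0<c\le\psi(a,\cdot)\le C$ on $K$.
Applying Lemma~\ref{lem:cross} to $\Psi_W+(\eta/c)\psi(a,\cdot)$ shows that $\Psi_W(h)\ge-\eta$ implies $\Psi_W(t)\ge-C\eta/c$ for $t\ge h$ in $K$.
The lower endpoint is treated dually.
So the left side of \eqref{eqn:clip} is at least $-O(\eta)$ for $f$ with values in $K$.
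After $r$ rounds of at most $n$ cuts each, fit every nonempty part by the left endpoint of its bracket.
This fit is isotonic and has loss at most $\J^\star+O(n\eta+n2^{-r})$.
\end{proof}

\section{Hardness of the remaining losses}\label{sec:hard}

The aim of this section is to prove that a regular loss that is not pool-unimodal is NP-hard.
We first show that sums of its coordinate losses can locally imitate quadratics of either sign (Lemma~\ref{lem:pair}).
We then encode the maximum cut problem by such quadratics and order constraints (Lemmas~\ref{lem:cut} and~\ref{lem:four}), and finally shrink the encoding until the imitation is accurate (Theorem~\ref{thm:hard}).

\subsection{Finding a balanced pair}

\begin{definition}[Balanced pair]
Finite multisets $A^+,A^-$ of efficiently computable points of $\Omega$ form a \emph{balanced pair} at a rational $t_0\in\Omega$ if $\psi$ exists and is twice continuously differentiable near $(a,t_0)$ for each of their elements $a$, and
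\[
\Psi_{A^\pm}(t_0)=0,\qquad \Psi'_{A^\pm}(t_0)=\pm\kappa
\]
for a rational $\kappa>0$.
We also require some $a_1\in A^+$ for which $\gamma=\partial_a\psi(a_1,t_0)$ is nonzero and efficiently computable.
\end{definition}

\begin{lemma}\label{lem:pair}
A regular loss that is not pool-unimodal has a balanced pair.
\end{lemma}
\begin{proof}
Put $Z=1$ under (R1).
Where $Z(a,t)\ne0$, define $\Gamma_t(a)=(\psi(a,t),\partial_b\psi(a,t))\in\R^2$.
Call $a$ \emph{generic} if it is rational and $Z(a,\cdot)\not\equiv0$; this excludes finitely many rationals.
We first find a rational $t_0$ and finitely many rational $a$ whose vectors $\Gamma_{t_0}(a)$ generate $\R^2$ as a convex cone.

Take $A$ and $s<t$ with $\Psi_A(s)>0>\Psi_A(t)$.
By continuity we may assume that the elements of $A$ are generic.
Let $z$ be the first zero of $\Psi_A$ after $s$, and take a generic $a'$ slightly above $z$.
The ratio $r=-\Psi_A/\psi(a',\cdot)$ is continuous near $z$, positive just to the left of $z$, and zero at $z$.
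It is smooth apart from finitely many points, so $r>0>r'$ on an open interval $J$ free of such points.
For $b\in J$,
\[
\sum\nolimits_{a\in A}\Gamma_b(a)+r(b)\Gamma_b(a')=\bigl(0,\,-\psi(a',b)\,r'(b)\bigr),
\]
which is a positive multiple of $(0,-1)$.
Next take a generic $a_0\in J$ and a generic $a''$ slightly above $a_0$.
The ratio $-\psi(a_0,\cdot)/\psi(a'',\cdot)$ is zero at $a_0$ and positive just to its right.
It is therefore positive with positive derivative at some rational $t_0\in J\cap(a_0,a'')$ with $Z(a_0,t_0)Z(a'',t_0)\ne0$.
The same computation expresses $(0,1)$ as a positive combination of $\Gamma_{t_0}(a_0)$ and $\Gamma_{t_0}(a'')$.
These two vectors have first coordinates of opposite signs, so the cone is $\R^2$.
Write $\Gamma=\Gamma_{t_0}$.

Under (R2) the generators are rational vectors, so every rational vector is a nonnegative rational combination of them.
The function $\psi(\cdot,t_0)$ is continuous, nonconstant, and smooth apart from finitely many points.
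Hence there is a rational $a_1$ with $Z(a_1,t_0)\ne0$ and $\partial_a\psi(a_1,t_0)\ne0$.
Express $(0,1)-\Gamma(a_1)$ and $(0,-1)$ as such combinations, and multiply by a common denominator $\kappa$ to obtain $A^+$ and $A^-$.

Under (R1), $\Gamma$ is a $C^1$ curve.
It lies on no line, since a line generates a cone contained in a half-plane.
So $\Gamma'(u_0)$ and $\Gamma'(v_0)$ are linearly independent for some $u_0,v_0$, and we may assume $\partial_a\psi(u_0,t_0)\ne0$.
By the inverse function theorem, $(u,v)\mapsto\Gamma(u)+\Gamma(v)$ maps a small neighborhood of $(u_0,v_0)$ diffeomorphically onto an open set $O$.
Nonnegative rational combinations of the generators are dense in $\R^2$.
Choose one, say $G$, with $-G\in O$, and a rational $\kappa'>0$ with $(0,\pm\kappa')-G\in O$.
Solve
\[
\Gamma(u_\pm)+\Gamma(v_\pm)+G=(0,\pm\kappa')
\]
and clear the denominators of the weights in $G$. This gives $A^\pm$, with $a_1=u_+$.
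Since $\psi$ is $C^2$, its first derivatives are efficiently computable by difference quotients.
The solutions $(u_\pm,v_\pm)$ are also efficiently computable, because Newton's iteration with a fixed rational approximation to the inverse Jacobian is a contraction near each of them.
\end{proof}

\subsection{Encoding a maximum cut}

Consider a graph with vertices $1,\dots,N$ and a nonempty edge set $E$, each edge being listed as a pair $e=(i,j)$ with $i<j$.
For $s\in\{-1,1\}^N$, let $\cut(s)$ be the number of edges with $s_i\ne s_j$.
Maximizing $\cut(s)$ is NP-hard \citep{garey}.

The obstacle is that order constraints can only make variables agree, whereas a cut rewards disagreement.
We overcome it by storing $s$ in the digits of a real number.
At level $k$, a variable $u_k$ with concave cost jumps to one side $s_k$ of the current center, and drags all later variables a shorter distance in that direction.
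A second variable $c_k$ stays near the center.
Seen from the later variables, $u_k$ lies on side $s_k$ and $c_k$ on side $-s_k$, so both the digit and its negation are available.

Put
\[
P_k=(N-k)(2N+4)+2|E|,\qquad \alpha_k=(12P_1)^{-k},\qquad \eta=\alpha_{N+1}.
\]
The variables of level $k\le N$ are $l_k,u_k,r_k,c_k$, subject only to $l_k\le u_k\le r_k$.
Those of level $N+1$ are $z_e^+,z_e^-$ for $e\in E$.
Define
\[
F_k(z)=\tfrac12z^2+\sum\nolimits_{j<k}\alpha_j|z-u_j|,\qquad
G_k(z)=-\tfrac12z^2+\sum\nolimits_{j<k}\alpha_j|z-c_j|,
\]
and
\begin{align*}
H={}&\sum_{k=1}^N\Bigl\{2F_k(l_k)+2F_k(r_k)+4P_k\alpha_k(l_k-r_k)+G_k(u_k)+2NF_k(c_k)\Bigr\}\\
&+\sum_{e=(i,j)\in E}\ \sum_{\pm}\Bigl\{F_{N+1}(z_e^\pm)\pm\eta\bigl(|z_e^\pm-u_i|-|z_e^\pm-u_j|\bigr)\Bigr\}.
\end{align*}
Since $\eta<\alpha_N$, each absolute value has a nonnegative net coefficient in $H$.

\begin{lemma}\label{lem:cut}
The minimum $H^\star$ of $H$ is attained with all variables in $[-1,1]$, and $H^\star\le0$.
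From any feasible point with $H<H^\star+4\eta^2$, a maximum cut can be read off in polynomial time.
\end{lemma}
\begin{proof}
Fix $s\in\{-1,1\}^N$ and put $m_k=\sum_{j<k}\alpha_js_j$.
Let $H_s$ be obtained from $H$ by replacing each $|z-u_j|$ with $s_j(u_j-z)$ in the $F$ terms and the edge terms, and each $|z-c_j|$ with $s_j(z-c_j)$ in the $G$ terms.
Then $H\ge H_s$.

Write each variable $v$ of level $k$ as $m_k+\alpha_k\tilde v$.
Because $\frac12m_k^2=\sum_{j<k}(\alpha_js_jm_j+\frac12\alpha_j^2)$, the replacement turns $F_k(z)$ and $G_k(z)$ into
\[
\tfrac12(z-m_k)^2+\sum\nolimits_{j<k}\alpha_j^2\bigl(s_j\tilde u_j-\tfrac12\bigr)
\quad\text{and}\quad
-\tfrac12(z-m_k)^2-\sum\nolimits_{j<k}\alpha_j^2\bigl(s_j\tilde c_j-\tfrac12\bigr).
\]
The $F$ terms of levels above $k$ have total weight $P_k$, and there are $N-k$ such $G$ terms.
In each edge term, the part $\pm\eta\{s_iu_i-s_ju_j-(s_i-s_j)m_{N+1}\}$ cancels between the two signs.
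Therefore, with a constant $C_0$ that does not depend on $s$,
\begin{equation}\label{eqn:decouple}
H_s=C_0+\sum_{k=1}^N\alpha_k^2h_k+\eta^2\sum_{e=(i,j)}\sum_\pm\Bigl\{\tfrac12(\tilde z_e^\pm)^2\mp(s_i-s_j)\tilde z_e^\pm\Bigr\},
\end{equation}
where
\[
h_k=\tilde l_k^2+\tilde r_k^2+4P_k(\tilde l_k-\tilde r_k)-\tfrac12\tilde u_k^2+P_ks_k\tilde u_k+N\tilde c_k^2-(N-k)s_k\tilde c_k .
\]
The last sum in \eqref{eqn:decouple} has minimum $-4\cut(s)$, attained at $\tilde z_e^\pm=\pm(s_i-s_j)$.

We minimize $h_k$ subject to $\tilde l_k\le\tilde u_k\le\tilde r_k$ and $s_k\tilde u_k\ge0$.
Take $s_k=1$ and drop the index.
The part $\tilde r^2-4P\tilde r-\frac12\tilde u^2+P\tilde u$ is concave in $\tilde u\in[0,\tilde r]$.
At $\tilde u=0$ it is at least $-4P^2$.
At $\tilde u=\tilde r$ it equals $\frac12\tilde r^2-3P\tilde r$, whose minimum is $-\frac92P^2$.
Hence $h_k$ is minimized at
\[
\tilde l=-2P,\qquad \tilde u=\tilde r=3P,\qquad \tilde c=(N-k)/(2N).
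\]
The case $s_k=-1$ is the image of this one under $(\tilde l,\tilde u,\tilde r,\tilde c)\mapsto(-\tilde r,-\tilde u,-\tilde l,-\tilde c)$, and has the same minimum.
Put $H_0=C_0+\sum_k\alpha_k^2\min h_k$.

Given any feasible point, choose $s_1,s_2,\dots$ successively so that $s_k(u_k-m_k)\ge0$.
This is possible because $m_k$ depends only on earlier signs.
Then
\begin{equation}\label{eqn:lower}
H\ge H_s\ge H_0-4\eta^2\cut(s).
\end{equation}

Conversely, given any $s$, put all variables at the minimizers found above.
Every $\tilde v$ then has absolute value at most $3P_1$.
A variable $z$ of level above $j$ thus satisfies
\[
|z-m_{j+1}|\le3P_1\sum\nolimits_{i>j}\alpha_i\le6P_1\alpha_{j+1}=\alpha_j/2 .
\]
For $j=0$ this says $|z|\le1/2$.
For $j\ge1$ it gives
\[
s_j(c_j-m_j)\le\tfrac12\alpha_j\le s_j(z-m_j)\le\tfrac32\alpha_j\le s_j(u_j-m_j).
\]
So every replacement made in $H_s$ is an equality, and $H=H_0-4\eta^2\cut(s)$ at this point.

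It follows that $H^\star=H_0-4\eta^2\max_s\cut(s)$.
If $H<H^\star+4\eta^2$, then \eqref{eqn:lower} shows that the signs read from the point form a maximum cut.
Finally $H^\star\le0$ because $H$ vanishes at the origin.
\end{proof}

\subsection{Reducing to four covariates}

\begin{lemma}\label{lem:four}
From the graph one can construct in polynomial time a set $Y\subset\Z^4$ with least element $\bot$ and greatest element $\top$, an integer $W\ge8$ bounded by a polynomial in $N$, and a function
\[
Q(f)=W+\sum\nolimits_{y\in Y}\bigl\{\tfrac12w_yf(y)^2+p_yf(y)\bigr\}
\]
with integer $w_y$, rational $p_y$, $|p_y|\le W$ and $\sum_y(2+|w_y|)\le3W$, such that the following hold for isotonic $f$.
\begin{enumerate}
\item The minimum of $Q$ is $H^\star$. It is attained by some $f^\circ$ with $f^\circ(\bot)=-1$ and $f^\circ(\top)=1$.
\item If $\tau=\max_y|f(y)|\ge2$, then $Q(f)\ge W\tau^2/16$.
\item If $Q(f)<H^\star+4\eta^2$, then a maximum cut can be computed from $f$ in polynomial time.
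\end{enumerate}
\end{lemma}
\begin{proof}
Replace each net term $\omega|z-z'|$ of $H$ by $\omega(2v-z-z')$, where $v$ is a new variable subject to $v\ge z$ and $v\ge z'$.
The new term is at least the old one, with equality at $v=\max(z,z')$.
We obtain a separable quadratic $Q_0$ on the isotonic functions of a partially ordered set $V=\{1,\dots,|V|\}$.
It has integer second derivatives, $Q_0(0)=0$, and its minimum $H^\star$ is attained in $[-1,1]^V$.
Let $B\ge1$ be a polynomially bounded integer that is at least the sum of the absolute values of all first and second derivatives of $Q_0$ at $0$.

Number the pairs $x\prec x'$ of $V$ as $e=1,\dots,q$.
In the plane, take a horizontal segment $\sigma_x=[0,q+1]\times\{x\}$ for each $x\in V$.
For each pair $e=(x,x')$, take the points $\pi_e=(e,x)$ and $\pi'_e=(e,x')$, and the vertical segment $\nu_e$ joining them.
Ordered by inclusion, these objects satisfy exactly the relations
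\[
\pi_e\prec\sigma_x,\qquad \pi_e\prec\nu_e,\qquad \pi'_e\prec\nu_e,\qquad \pi'_e\prec\sigma_{x'} .
\]
The map $[a,b]\times[c,d]\mapsto(-a,b,-c,d)$ turns inclusion into the coordinatewise order of $\Z^4$.
Adding a least and a greatest point gives $Y$.

For isotonic $f$ on $Y$, put $f_V(x)=f(\sigma_x)$ and
\[
\Delta(f)=\sum\nolimits_{e=(x,x')}\bigl\{f(\sigma_x)-f(\pi_e)+f(\nu_e)-f(\pi'_e)\bigr\}.
\]
Each summand is nonnegative and at least $f_V(x)-f_V(x')$.
Let $W=8B|Y|$ and
\[
Q(f)=Q_0(f_V)+2B\Delta(f)+\tfrac12W\bigl\{(f(\bot)+1)^2+(f(\top)-1)^2\bigr\}.
\]
This has the stated form and obeys the stated bounds.
A minimizer of $Q_0$ in $[-1,1]^V$ extends to an isotonic $f^\circ$ with $\Delta(f^\circ)=0$, $f^\circ(\bot)=-1$ and $f^\circ(\top)=1$. Then $Q(f^\circ)=H^\star$.

Note that $\tau=\max\{f(\top),-f(\bot)\}$.
If $\tau\ge2$, then
\[
Q(f)\ge\tfrac12W(\tau-1)^2-\tfrac12B\tau^2\ge W\tau^2/16\ge2>H^\star+4\eta^2 .
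\]
If $\tau<2$, put $\hat f(x')=\max_{x\preceq x'}f_V(x)$.
This function is isotonic on $V$, is bounded by $2$, and differs from $f_V$ by at most $\Delta(f)$ in each coordinate.
Hence
\[
H^\star\le Q_0(\hat f)\le Q_0(f_V)+2B\Delta(f)\le Q(f).
\]
The three claims follow, the last by applying Lemma~\ref{lem:cut} to $\hat f$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:hard}
Any loss with a balanced pair is NP-hard, even when $X$ consists of distinct points of $\R^4$ with the coordinatewise order.
\end{theorem}
\begin{proof}
All constants below depend only on the loss and the pair.
Take $Y$, $W$ and $Q$ from Lemma~\ref{lem:four}, and let $\delta=c\,\eta^2/W^4$ for a small rational constant $c$, chosen last.

For $y\in Y$, form a multiset $A_y$ from $1+\max(w_y,0)$ copies of $A^+$ and $1+\max(-w_y,0)$ copies of $A^-$.
Move one copy of $a_1$ to $a_1+\delta\kappa p_y/\gamma$, and then round every element to a rational within $\delta^2$.
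In addition, give $\bot$ a further $C'W$ responses equal to $t_0-\delta$, and give $\top$ a further $C'W$ responses equal to $t_0+\delta$, where $C'$ is a large integer constant.
This instance has $O(W)$ responses, all in a fixed compact interval, and is built in polynomial time.
By Lemma~\ref{lem:ties} it is realized in $\R^4$, and we need only consider fits $t_0+\delta f$ with $f$ isotonic on $Y$.

There is a constant $r_0>0$ such that, for $\delta|t|\le r_0$, Taylor's theorem in both arguments of $\psi$ gives
\[
\Psi_{A_y}(t_0+\delta t)=\kappa\delta(w_yt+p_y)+O\bigl(|A_y|\,\delta^2(W^2+t^2)\bigr).
\]
Integrate and sum over $y$.
If $\tau=\max_y|f(y)|\le r_0/\delta$, we obtain
\begin{equation}\label{eqn:taylor}
\bigl|\J_X(t_0+\delta f)-C_1-\kappa\delta^2Q(f)-D(f)\bigr|\le CW\delta^3\tau(W^2+\tau^2).
\end{equation}
Here $C_1=O(W)$ does not depend on $f$, and $D(f)\ge0$ is the loss of the additional responses, so $D(f^\circ)=0$.
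Neither $C$ nor the bound on $C_1$ depends on $C'$.
Shrink $r_0$ so that $64Cr_0\le\kappa$.

Suppose that $t_0+\delta f$ is within $\delta^3$ of optimal.
Comparison with $f^\circ$ gives
\begin{equation}\label{eqn:near}
\J_X(t_0+\delta f)\le C_1+\kappa\delta^2H^\star+(2C+1)W^3\delta^3 .
\end{equation}
We show that $\tau<W$.

If $\tau>r_0/\delta$, then the fit at $\bot$ or at $\top$ is farther than $r_0$ from $t_0$.
The loss is then at least $C'Wc_0$, where $c_0=\min\{\ell(a,t_0\pm r_0):|a-t_0|\le r_0/2\}>0$.
The right side of \eqref{eqn:near} is at most $O(W)$, so this is impossible for large $C'$.

If $W\le\tau\le r_0/\delta$, then the right side of \eqref{eqn:taylor} is at most $2Cr_0W\delta^2\tau^2\le\kappa\delta^2W\tau^2/32$.
By the second claim of Lemma~\ref{lem:four}, the loss is at least $C_1+\kappa\delta^2W^3/32$.
Since $H^\star\le0$, this contradicts \eqref{eqn:near} for small $c$.

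Thus $\tau<W$, and \eqref{eqn:taylor} and \eqref{eqn:near} yield
\[
Q(f)\le H^\star+(4C+1)W^4\delta/\kappa<H^\star+4\eta^2
\]
for small $c$.
So $f$ reveals a maximum cut.
The required precision $\delta^3$ has $O(N\log N)$ bits, which completes the reduction.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\ell$ be a regular loss.
\begin{enumerate}
\item If $\ell$ is pool-unimodal, then GIRP solves \eqref{eqn:iso} for all $X$ and $g$, and $\ell$ is tractable.
\item Otherwise GIRP returns a suboptimal fit for some $X$ and $g$, and $\ell$ is NP-hard, already with four covariates.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:girp}, Lemma~\ref{lem:pair} and Theorem~\ref{thm:hard}, it remains to exhibit a failure of GIRP from a balanced pair.
Take two incomparable chains with responses in nonincreasing order.
The first carries $A^-$. The second carries two copies of $A^+$ and many copies of $t_0$.
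The pooled loss of $A^-$ and two copies of $A^+$ has a strict local minimum at $t_0$, so enough copies of $t_0$ make $\Cf(X)=\{t_0\}$.
Read from the top of either chain, the scores at $t_0$ are first nonnegative and then nonpositive, and they sum to zero.
Hence no upper set has a negative sum, and GIRP returns the constant $t_0$.
But $t_0$ is a strict local maximum of the pooled loss of the first chain, so moving the fit of that chain lowers the loss.
\end{proof}

\begin{corollary}\label{cor:even}
Let $\ell(a,b)=\rho(b-a)$ be regular on $\Omega=\R$, with $\rho$ even.
Then $\ell$ is tractable if $\rho$ is convex, and NP-hard otherwise.
\end{corollary}
\begin{proof}
Convex losses are pool-unimodal.
Conversely, for $A=\{-r,r\}$ the function $\Psi_A(b)=\rho'(r+b)-\rho'(r-b)$ vanishes at $0$.
If $\ell$ is pool-unimodal, it is nonnegative for all $b>0$ and all $r$ by Lemma~\ref{lem:cross}. So $\rho'$ is nondecreasing.
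\end{proof}

\begin{remark}
The reduction has to use exponentially small $\varepsilon$ or something close to it, since polynomially small $\varepsilon$ is achieved by the algorithm of \citet{bach}.
Theorem~\ref{thm:hard} shows that the power of $1/\varepsilon$ in that algorithm cannot be replaced by a power of $\log(1/\varepsilon)$ unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{Nondifferentiable losses}\label{sec:kinks}

Kinks occur at positions that can be read from the data, so they cannot generate the exponentially many centers $m_k$ used above.
This section shows that for location losses only the smooth pieces affect the complexity.

\begin{definition}[Piecewise rational location loss]
A loss $\ell(a,b)=\rho(b-a)$ on $\Omega=\R$ is \emph{piecewise rational} if finitely many rational \emph{knots}, including $0$, divide $\R$ into intervals on each of which $\rho'$ is a rational function with rational coefficients and no pole in the closure of the interval.
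\end{definition}

Such a $\rho$ is efficiently computable on compact sets, being built from rational functions, logarithms and arctangents.
Let $\K$ be the set of points $g(x)+\xi$, with $x\in X$ and $\xi$ a knot, that lie in $[\min g,\max g]$.
It has $O(n)$ elements and contains $\min g$ and $\max g$.

\begin{theorem}\label{thm:kinks}
A piecewise rational location loss is tractable if, for some $\lambda\in\R$, the function $\rho''-\lambda\rho'$ is nonnegative everywhere off the knots or nonpositive everywhere off the knots.
Otherwise it is NP-hard, already with four covariates.
\end{theorem}
\begin{proof}
Suppose there is no such $\lambda$.
Since $\rho'$ also takes both signs, the vectors $(\rho'(r),\rho''(r))$ lie in no closed half-plane bounded by a line through the origin.
By continuity the same holds for rational $r$ alone, so these rational vectors generate $\R^2$ as a convex cone.
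Write $(0,\pm1)$ as nonnegative rational combinations of them and multiply by a common denominator.
The responses $a=-r$ then form a balanced pair at $t_0=0$, where $a_1$ is any element of $A^+$ with $\rho''(-a_1)>0$.
Theorem~\ref{thm:hard} applies.

Now suppose $\lambda$ exists.
Call the closed intervals between consecutive points of $\K$ \emph{cells}.
Inside a cell, $e^{-\lambda b}\Psi_S(b)$ is monotone for every $S\subset X$.

If $\rho''-\lambda\rho'\le0$, it is nonincreasing.
On any subinterval of a cell, the pooled loss of $S$ is then minimized at an endpoint.
Take a solution with values in $[\min g,\max g]$ that has the fewest distinct values outside $\K$.
A level set with such a value could be moved, in one of the two directions, to the nearest point of $\K$ or the nearest other fitted value without increasing the loss.
This would reduce the count.
So all values lie in $\K$, and Proposition~\ref{prop:grid} solves the problem.

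If $\rho''-\lambda\rho'\ge0$, it is nondecreasing, and the conclusion of Lemma~\ref{lem:cross} holds for each $\Psi_S$ inside each cell.
For an isotonic assignment $k$ of cells to the elements of $X$, let $\Phi(k)$ be the least loss of an isotonic $f$ with $f(x)$ in cell $k(x)$ for all $x$.
Constraints between different cells hold automatically, so this problem separates over the cells.
Each part is solved to any precision by the midpoint splitting in the proof of Theorem~\ref{thm:girp}, started from the whole cell.
The scores at rational midpoints are now exact, and no bracket inequality is needed at the ends of the cell.

It remains to minimize $\Phi$.
The identity $\J_X(f\wedge f')+\J_X(f\vee f')=\J_X(f)+\J_X(f')$ shows that $\Phi$ is submodular.
As in Proposition~\ref{prop:grid}, we view it as a function of the upper sets $U$ of a partially ordered set with $O(n^2)$ elements.
Let $\tilde\Phi(U)$ be a deterministic rational approximation to $\Phi(U)$ with error at most $\epsilon$.
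For $U,U'$ not nested,
\[
|U\cup U'|^2+|U\cap U'|^2-|U|^2-|U'|^2=2\,|U\setminus U'|\,|U'\setminus U|\ge2,
\]
so $\tilde\Phi(U)-2\epsilon|U|^2$ is exactly submodular.
A rational submodular function on the upper sets of a finite partially ordered set, given by an evaluation oracle, can be minimized in polynomial time \citep[Ch.~10]{gls}.
The resulting assignment minimizes $\Phi$ within $O(n^4\epsilon)$.
\end{proof}

\begin{remark}
The submodularity of $\Phi$ is Proposition~2 of \citet{bach}, and \citet{han} use a related reduction for problems with indicator variables.
If $\rho$ is even, averaging the condition over $\pm r$ allows $\lambda=0$.
The tractable case then consists of the losses whose pieces are all convex or all concave.
\end{remark}

\section{Recursive refinement for noisy responses}\label{sec:noise}

The hard instances above specify their responses to many digits.
We now show that independent noise removes the difficulty, in the sense of smoothed analysis \citep{spielman}.
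Throughout this section $\rho$ is piecewise rational and $\rho'$ is $M$-Lipschitz on $\R$.

\subsection{Choosing among the solutions}

A natural plan is to refine a grid only near values that occur in some nearly optimal fit.
Nonuniqueness defeats it: under Tukey's loss, the fit to an outlier can be free over a whole interval.
We therefore follow one particular solution, whose values are all tied to the data.

Add to the knots the finitely many zeros of $\rho''$ on the pieces where $\rho$ is not affine.
Call the resulting knots $\xi_1,\dots,\xi_m$, and enlarge $\K$ accordingly.
Each open piece is now \emph{affine}, with rational slope, or \emph{curved}, with $\rho''\ne0$.
Let $d$ be a common denominator of the slopes, with $d=1$ if there are none.
Since $\rho'$ is strictly monotone on curved pieces, there is $\theta_0\in(0,1]$ such that $\rho'(r)\notin d^{-1}\Z$ whenever $r$ lies in a curved piece at distance less than $\theta_0$ from a knot.
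Put
\[
\theta=\min\Bigl\{\theta_0,\ \tfrac12\min_{x\ne x'}\min_{i,j}\bigl|g(x)+\xi_i-g(x')-\xi_j\bigr|\Bigr\}.
\]
Let $\mathcal{C}(\theta)$ be the set of points of curved pieces at distance at least $\theta$ from every knot.

\begin{lemma}\label{lem:canon}
Problem \eqref{eqn:iso} has a solution $f^\star$ such that each of its values $t$ either lies in $\K$ or satisfies $t-g(x)\in\mathcal{C}(\theta)$ for some $x$ with $f^\star(x)=t$.
Rounding $f^\star$ to the nearest multiple of $h$, with ties rounded up, gives an isotonic fit $f^\star_h$ of loss at most $\J^\star+Mnh^2$.
\end{lemma}
\begin{proof}
Take a solution with values in $[\min g,\max g]$ that has the fewest distinct values outside $\K$.
A level set $S$ with value $t$ can be moved slightly in both directions, so $\Psi_S(t)=0$.
Rounding moves each level set as a whole, so the bound on the loss follows from the Lipschitz condition.

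Suppose $t\notin\K$, so that no residual $t-g(x)$ is a knot.
If all residuals in $S$ lay in affine pieces, the pooled loss of $S$ would be constant on the cell containing $t$.
We could then move $S$ until it met $\K$ or another fitted value, contrary to the choice of $f^\star$.
If exactly one residual $r$ lies in a curved piece, then $\Psi_S(t)=0$ gives $\rho'(r)\in d^{-1}\Z$, so $r\in\mathcal{C}(\theta_0)\subset\mathcal{C}(\theta)$.
If at least two do, then by the definition of $\theta$ at most one of them is at distance less than $\theta$ from a knot.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:refine} shares two features with GIRP: all its intermediate fits are isotonic, and nothing it discards is reconsidered.

\begin{algorithm}[ht]\small
\caption{Recursive refinement}\label{alg:refine}
\begin{algorithmic}
\State $R_g\gets\lceil\max_x|g(x)|\rceil$;\quad $h\gets1$;\quad $T\gets\Z\cap[-R_g,R_g]$
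\Loop
\State Find a best isotonic $f:X\to T$, with loss $\mu$, by Proposition~\ref{prop:grid}
\If{$Mnh^2\le\varepsilon$} \Return $f$ \EndIf
\State For each $x\in X$ and $t\in T$, find the least loss $\mu(x,t)$ of such a fit with value $t$ at $x$
\State Keep $t\in T$ if at least one of the following holds:
\State \quad (a) $h>\theta$
\State \quad (b) $t$ is within $h$ of $\K$
\State \quad (c) for some $x$, $t-g(x)\in\mathcal{C}(\theta/2)$ and $\mu(x,t)\le\mu+Mnh^2$
\State $T\gets\{t-h/2,\,t,\,t+h/2: t\text{ kept}\}\cap[-R_g,R_g]$;\quad $h\gets h/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

Since the responses are now real numbers, a step means an arithmetic operation, a comparison, or an evaluation of $\rho$.

\begin{theorem}\label{thm:smoothed}
For every $X$, every $g$ and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:refine} returns an isotonic fit of loss at most $\J^\star+\varepsilon$.
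Suppose further that the responses are independent with densities bounded by $\phi$, and that $\Pr(\max_x|g(x)|>R)\le\beta$ for an integer $R\ge1$ and some $\beta\in(0,1)$.
Then, with probability at least $1-3\beta$, the number of steps is bounded by a polynomial in $n$, $R$, $\phi$, $1/\beta$ and $\log(1/\varepsilon)$ that depends only on $\rho$.
\end{theorem}
\begin{proof}
We claim that $T$ always contains the values of $f^\star_h$.
This holds for $h=1$.
If it holds for $h$, then for every $x$,
\[
\J^\star\le\mu\le\mu(x,f^\star_h(x))\le\J^\star+Mnh^2 .
\]
Rounding moves a value by at most $h/2$, which is at most $\theta/2$ unless rule (a) applies.
By Lemma~\ref{lem:canon}, every value of $f^\star_h$ is therefore kept.
Since $f^\star_{h/2}(x)-f^\star_h(x)\in\{0,\pm h/2\}$, the claim holds for $h/2$.
The displayed inequality then proves correctness.

For the running time, let $\theta_1=\min\{\theta_0,\beta/(4n^2m^2\phi)\}$.
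By a union bound, the event $\mathcal{E}=\{R_g\le R,\ \theta\ge\theta_1\}$ has probability at least $1-2\beta$.
On $\mathcal{E}$, rule (a) keeps at most $2R/\theta_1+1$ points in a round, and rule (b) keeps at most $3nm$.

For rule (c), fix $h$, $x$ and $t\in h\Z\cap[-R,R]$, and condition on all responses except $g(x)$.
Let $f$ minimize $\J_{X\setminus\{x\}}$ over isotonic functions $X\to[-R,R]$ with $f(x)=t$, and put $\sigma=\sum_{x'\ne x}\rho'(f(x')-g(x'))$.
Neither $f$ nor $\sigma$ depends on $g(x)$.
Suppose that $\mathcal{E}$ holds and that $t$ is kept by rule (c) through $x$. Then
\[
\J_X(f)\le\mu(x,t)\le\J^\star+2Mnh^2 .
\]
The shifted fits $f\pm h$ are isotonic, so also
\[
\J^\star\le\J_X(f\pm h)\le\J_X(f)\pm h\{\sigma+\rho'(t-g(x))\}+\tfrac12Mnh^2 .
\]
Together these give
\begin{equation}\label{eqn:pinned}
|\sigma+\rho'(t-g(x))|\le3Mnh .
\end{equation}

The residual $t-g(x)$ lies in $\mathcal{C}(\theta_1/2)\cap[-2R,2R]$, a union of at most $m+1$ intervals.
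On a curved piece $\rho''$ is a rational function without zeros, so it can decay only polynomially toward the ends of the piece.
Thus $|\rho''|\ge\kappa_1=c(\theta_1/R)^q$ on these intervals, for constants $c,q>0$ depending only on $\rho$.
Hence \eqref{eqn:pinned} confines $g(x)$ to a fixed set of measure at most $6(m+1)Mnh/\kappa_1$.
Multiply by $\phi$, and sum over the $n$ choices of $x$ and the at most $3R/h$ choices of $t$.
The expected number of points kept by rule (c) in one round, counted on $\mathcal{E}$, is at most
\[
18(m+1)Mn^2R\phi/\kappa_1 ,
\]
\emph{which does not depend on $h$}.

There are $O(\log(2n/\varepsilon))$ rounds.
By Markov's inequality, outside a further event of probability $\beta$, the total size of all grids is at most the number of rounds times a polynomial in $n$, $R$, $\phi$ and $1/\beta$.
Each round consists of $n|T|+1$ minimum cuts on $O(n|T|)$ nodes.
\end{proof}

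\begin{remark}
The regression function need not be isotonic here, and the responses need not be identically distributed.
Refinement with pruning is used on chains by \citet{lim}, and the quadratic rounding error is noted by \citet{bach}.
Conditioning on all inputs but one follows \citet{beier}.
The new ingredients are the choice of solution in Lemma~\ref{lem:canon} and the bound on the grid size at every resolution.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\begin{example}[Example~\ref{ex:cauchy} revisited]
For the Cauchy loss $\rho(r)=\log(1+r^2)$ we have $\rho''(0)=2$ and $\rho''(\pm2)=-6/25$.
Six copies of $0$ as $A^+$, and 25 copies of $\{-2,2\}$ as $A^-$, form a balanced pair at $0$ with $\kappa=12$.
So the problem is NP-hard even when every response is close to one of the three values in Example~\ref{ex:cauchy}.
\end{example}

\begin{example}[Other redescending losses]
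Tukey's biweight has $\rho'(r)=r(1-r^2)^2$ for $|r|\le1$, so $\rho''(0)=1$ and $\rho''(\pm\frac12)=-\frac3{16}$.
Three copies of $0$ and eight copies of $\{-\frac12,\frac12\}$ form a balanced pair.
Hampel's loss and the Welsch loss $1-e^{-r^2/2}$ are NP-hard by Corollary~\ref{cor:even}.
Theorem~\ref{thm:smoothed} covers the Tukey, Hampel and Cauchy losses.
It applies, for instance, to arbitrary bounded data with added Gaussian or Cauchy noise of inverse-polynomial scale.
\end{example}

\begin{example}[Nonconvex losses that GIRP solves]
The gamma deviance $\ell(a,b)=a/b-\log(a/b)-1$ is not convex in $b$, but $b^2\Psi_A(b)=\sum_{a\in A}(b-a)$ is increasing.
The location loss $\rho(r)=(e^r-1)^2$ is not convex either, but $e^{-b}\Psi_A(b)$ is increasing.
Both are pool-unimodal.
The second shows that symmetry is needed in Corollary~\ref{cor:even}.
\end{example}

\begin{example}[Smoothing can make a loss harder]
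The truncated losses $\min(r^2,1)$ and $\min(|r|,1)$ are tractable by Theorem~\ref{thm:kinks}.
If the corners of $\min(r^2,1)$ are rounded off by parabolic arcs with rational parameters, however short, the loss acquires strictly concave pieces and becomes NP-hard.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Among regular losses, the successive extensions of recursive partitioning end at pool-unimodality.
Inside that class, the algorithm of \citet{won} needs no further change.
Outside it, no algorithm reaches high precision in polynomial time on all inputs unless $\mathrm{P}=\mathrm{NP}$.
For piecewise rational location losses the boundary is a sign condition on $\rho''-\lambda\rho'$, and when $\rho'$ is Lipschitz the worst case disappears under independent noise.

The results have two limitations.
The reduction uses four covariates and says nothing about two or three.
Also, the polynomial in Theorem~\ref{thm:smoothed} has not been optimized, and the practical speed of Algorithm~\ref{alg:refine} has not been tested.

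\begin{thebibliography}{99}\small

\bibitem[Ahuja et~al.(2004)]{ahuja}
Ahuja, R.~K., D.~S. Hochbaum, and J.~B. Orlin (2004).
A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem.
\emph{Algorithmica} 39, 189--208.

\bibitem[Bach(2018)]{bach}
Bach, F. (2018).
Efficient algorithms for non-convex isotonic regression through submodular optimization.
\emph{Adv. Neural Inf. Process. Syst.} 31. arXiv:1707.09157.

\bibitem[Beier and V\"ocking(2006)]{beier}
Beier, R. and B.~V\"ocking (2006).
Typical properties of winners and losers in discrete optimization.
\emph{SIAM J. Comput.} 35, 855--881.

\bibitem[Carstensen(1983)]{carstensen}
Carstensen, P.~J. (1983).
Complexity of some parametric integer and network programming problems.
\emph{Math. Program.} 26, 64--75.

\bibitem[Garey et~al.(1976)]{garey}
Garey, M.~R., D.~S. Johnson, and L.~Stockmeyer (1976).
Some simplified NP-complete graph problems.
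\emph{Theoret. Comput. Sci.} 1, 237--267.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., L.~Lov\'asz, and A.~Schrijver (1988).
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Han et~al.(2022)]{han}
Han, S., A.~G\'omez, and J.-S. Pang (2022).
On polynomial-time solvability of combinatorial Markov random fields. Preprint.

\bibitem[Hochbaum and Queyranne(2003)]{hochbaum}
Hochbaum, D.~S. and M.~Queyranne (2003).
Minimizing a convex cost closure set.
\emph{SIAM J. Discrete Math.} 16, 192--207.

\bibitem[Ishikawa(2003)]{ishikawa}
Ishikawa, H. (2003).
Exact optimization for Markov random fields with convex priors.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25, 1333--1336.

\bibitem[Jordan et~al.(2019)]{jordan}
Jordan, A.~I., A.~M\"uhlemann, and J.~F. Ziegel (2019).
Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

\bibitem[Lim(2018)]{lim}
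Lim, C.~H. (2018).
An efficient pruning algorithm for robust isotonic regression.
\emph{Adv. Neural Inf. Process. Syst.} 31, 219--229.

\bibitem[Luss and Rosset(2014)]{luss14}
Luss, R. and S.~Rosset (2014).
Generalized isotonic regression.
\emph{J. Comput. Graph. Statist.} 23. arXiv:1104.1779.

\bibitem[Luss et~al.(2012)]{luss12}
Luss, R., S.~Rosset, and M.~Shahar (2012).
Efficient regularized isotonic regression with application to gene--gene interaction search.
\emph{Ann. Appl. Stat.} 6, 253--283.

\bibitem[Maxwell and Muckstadt(1985)]{maxwell}
Maxwell, W.~L. and J.~A. Muckstadt (1985).
Establishing consistent and realistic reorder intervals in production-distribution systems.
\emph{Oper. Res.} 33, 1316--1341.

\bibitem[M\"osching and D\"umbgen(2020)]{mosching}
M\"osching, A. and L.~D\"umbgen (2020).
Monotone least squares and isotonic quantiles.
\emph{Electron. J. Stat.} 14, 24--49.

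\bibitem[Painsky and Rosset(2016)]{painsky}
Painsky, A. and S.~Rosset (2016).
Isotonic modeling with non-differentiable loss functions with application to lasso regularization.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 38, 308--321.

\bibitem[Picard(1976)]{picard}
Picard, J.-C. (1976).
Maximal closure of a graph and applications to combinatorial problems.
\emph{Management Sci.} 22, 1268--1272.

\bibitem[Quah and Strulovici(2012)]{quah}
Quah, J.~K.-H. and B.~Strulovici (2012).
Aggregating the single crossing property.
\emph{Econometrica} 80, 2333--2348.

\bibitem[Robertson and Wright(1980)]{robertson}
Robertson, T. and F.~T. Wright (1980).
Algorithms in order restricted statistical inference and the Cauchy mean value property.
\emph{Ann. Statist.} 8, 645--651.

\bibitem[Spielman and Teng(2004)]{spielman}
Spielman, D.~A. and S.-H. Teng (2004).
Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
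\emph{J. ACM} 51, 385--463.

\bibitem[Spouge et~al.(2003)]{spouge}
Spouge, J., H.~Wan, and W.~J. Wilbur (2003).
Least squares isotonic regression in two dimensions.
\emph{J. Optim. Theory Appl.} 117, 585--605.

\bibitem[Won and Jung(2024)]{won}
Won, J.-H. and J.~Jung (2024).
On the correctness of the generalized isotonic recursive partitioning algorithm. arXiv:2401.04847.

\bibitem[Yu and Xing(2016)]{yu}
Yu, Y.-L. and E.~P. Xing (2016).
Exact algorithms for isotonic regression and related.
\emph{J. Phys. Conf. Ser.} 699, 012016.

\end{thebibliography}

\end{document}
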